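\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Pidet}{\Pi_{\mathrm{det}}}

\title{\bf Risk-Sensitive Reinforcement Learning with Clipped Returns:\\
A Short Proof of the UCB--BQRL Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Regret analysis in reinforcement learning (RL) usually relies on the linearity of expectation, which is lost when the objective is a quantile of the return. Alipour-Vaezi, Zhong and Khodadadian recently proved a high-probability quantile regret bound for an optimistic algorithm, UCB--BQRL. Their proof passes through the Wasserstein distance, its quantile representation, and a maximal coupling of trajectories. We give a short proof that uses none of these. We clip the return between its true quantile and its optimistic quantile. The error in one episode is then controlled by a difference of two ordinary expectations, and this difference telescopes. The proof gives the full theorem, for the same algorithm, confidence radii and failure probability. It also makes two of the three terms in the bound smaller.
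\end{abstract}

\section{Introduction}

In episodic RL, a learner acts repeatedly in an unknown Markov decision process (MDP) and is compared with the best policy for that process. When policies are ranked by expected return, there is a standard way to bound the regret. The learner plans in the most favorable model consistent with its data, and the resulting overestimate is written as a sum of one-step transition errors \cite{jaksch,kearns}.

A risk-sensitive learner may instead rank policies by the $\tau$-quantile of the return, where $Q_\tau(X):=\inf\{x:\Prob(X\le x)\ge\tau\}$. This objective is neither linear nor continuous in the law of the return. The algorithm UCB--BQRL of Alipour-Vaezi, Zhong and Khodadadian \cite{source} therefore plans with an average of the quantiles just below level $\tau$. The main theorem of \cite{source} bounds its regret with respect to the exact $\tau$-quantile.

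This paper reduces that theorem to the standard argument for expectations. Fix a policy. Let $v$ be its true $\tau$-quantile, and suppose its $\tau$-quantile in the optimistic model is $w>v$. Clip the return to $[v,w]$. At levels below $\tau$, the clipped true quantile equals $v$, the smallest possible value. At levels above $\tau$, the clipped optimistic quantile equals $w$, the largest possible value. So the clipped optimistic quantile is at least the clipped true one at every level. An overestimate on the levels used for planning cannot be cancelled at other levels, and it must appear in the mean of the clipped return.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A clipping inequality.} One elementary lemma compares the buffered value in any model directly with the exact quantile in the true model (Lemma~\ref{lem:clip}).
\item \textbf{A short proof of the regret bound.} We derive the main theorem of \cite{source} from this lemma (Theorem~\ref{thm:main}). The only result quoted without proof is the Azuma--Hoeffding inequality.
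\item \textbf{A slightly stronger statement.} The deviation term loses its dependence on the confidence radius, and the cost of buffering involves one optimal policy instead of all policies.
\end{itemize}

\section{Related Work}

\subsection{Risk-Sensitive MDPs}

Li, Zhong and Brandeau \cite{li} study quantile objectives with known transitions. The learning problem is treated in \cite{ucbqrl} and then in \cite{source}, from which we take the algorithm and the theorem. A model-free variant is tested empirically in \cite{deep}. The buffered quantile is a Range Value-at-Risk, that is, a trimmed mean. For a single distribution, the relation between trimmed means and clipped (Winsorized) means is classical; see Fissler and Ziegel \cite{fissler}.

The closest precedent for our method concerns Conditional Value-at-Risk. Rockafellar and Uryasev \cite{ru} express it through the expectation of a one-sided truncation, and Wang, Kallus and Sun \cite{wang} combine that formula with a simulation lemma to bound regret. We truncate on both sides and take the two thresholds from two different models.

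\subsection{Optimism and Simulation Lemmas}

The outer part of our proof consists of confidence sets, optimism, a martingale bound and a count of visits. It follows Jaksch, Ortner and Auer \cite{jaksch}, as does the proof in \cite{source}. The union bound over sets of states is that of Weissman et al.\ \cite{weissman}. The telescoping step is the simulation lemma, which goes back to Kearns and Singh \cite{kearns}.

Bastani et al.\ \cite{bastani} bound regret for weighted integrals of quantiles, and Chen et al.\ \cite{chen} do so for Lipschitz risk measures. Both compare distribution functions in the supremum norm. In the present setting, that approach weights a transition error at stage $h$ by the whole horizon $H$, whereas the constant in \cite{source} comes from the weight $H-1-h$. Clipping retains the smaller weight.

\section{Preliminaries}

Consider an MDP with a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $A$ actions, and stages $h=0,\dots,H-1$. The rewards $r_h(s,a)\in[0,1]$ are deterministic and known. The transition kernel $P^\star_h(\cdot\mid s,a)$ is unknown, and every episode begins at a fixed state $\bar s$. Let $\Pidet$ be the finite class of deterministic history-dependent policies. We write $\Prob_{\pi,P}$ and $\E_{\pi,P}$ for one episode under policy $\pi$ and kernel $P$. Its return is $G:=\sum_{h=0}^{H-1}r_h(S_h,A_h)$. Fix $\tau\in(0,1)$.

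\begin{definition}[Exact and buffered values]
For $\beta\in(0,\tau]$, with quantiles taken under $\Prob_{\pi,P}$, set
\[
V^{\pi,P}:=Q_\tau(G),\qquad
V^{\pi,P,\beta}:=\frac1\beta\int_{\tau-\beta}^{\tau}Q_u(G)\,du .
\]
\end{definition}

These are the quantities $V^{\pi,P}_{\tau,0}(\bar s)$ and $V^{\pi,P,\beta}_{\tau,0}(\bar s)$ of \cite{source}. Fix any $\pi^\star\in\Pidet$ that maximizes $V^{\pi,P^\star}$.

\begin{definition}[Buffering gaps]
For $\beta\in(0,\tau]$, set
\[
\Delta^\star_\beta:=V^{\pi^\star,P^\star}-V^{\pi^\star,P^\star,\beta},\qquad
\Delta_\beta:=\max_{\pi\in\Pidet}\bigl|V^{\pi,P^\star}-V^{\pi,P^\star,\beta}\bigr| .
\]
\end{definition}

Clearly $0\le\Delta^\star_\beta\le\Delta_\beta\le H$. For probability vectors $p,q$ on $\mathcal S$, the total variation distance is
\[
\TV(p,q):=\tfrac12\|p-q\|_1=\sum_{s}\bigl(p(s)-q(s)\bigr)_+
=\max_{B\subseteq\mathcal S}\bigl(p(B)-q(B)\bigr).
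\]
The one-step error of a kernel $P$ is
$d^P_h(s,a):=\TV\bigl(P_h(\cdot\mid s,a),P^\star_h(\cdot\mid s,a)\bigr)$.

We use the Azuma--Hoeffding inequality in the following form \cite[Lemma~A.7]{cbl}. Let $(\mathcal F_t)$ be a filtration, let $b>0$, and let $X_t\in[0,b]$ be $\mathcal F_{t+1}$-measurable. Then, for $n\ge1$ and $x>0$,
\begin{equation}\label{eq:azuma}
\Prob\Bigl(\sum_{t=0}^{n-1}\bigl(\E[X_t\mid\mathcal F_t]-X_t\bigr)\ge bx\Bigr)\le \mathrm e^{-2x^2/n}.
\end{equation}

\section{Optimistic Learning with Buffered Quantiles}

\subsection{UCB--BQRL Algorithm}

We recall the algorithm of \cite{source}. Fix the number of episodes $T$, a level $\delta\in(0,1)$, and buffers $\beta_t\in(0,\tau]$. Put
\[
L:=\log\frac{2SATH}{\delta},\qquad
f_\delta(n):=c\sqrt{\frac{L}{\max\{1,n\}}},
\]
where $c$ is any number satisfying
\begin{equation}\label{eq:c}
c\sqrt L\ \ge\ \max\Biggl\{2,\ \sqrt{2\log\frac{SATH(2^S-2)}{\delta}}\Biggr\}.
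\end{equation}
Let $N^t_h(s,a)$ count the visits to $(s,a)$ at stage $h$ before episode $t$. Let $\widehat P^t_h(\cdot\mid s,a)$ be the empirical law of the successors seen on those visits. In episode $t=0,\dots,T-1$, the algorithm does the following.
\begin{enumerate}
\item Form the set $\mathcal C^t_\delta$ of kernels $P$ such that, for all $h,s,a$,
\[
\bigl\|P_h(\cdot\mid s,a)-\widehat P^t_h(\cdot\mid s,a)\bigr\|_1\le f_\delta\bigl(N^t_h(s,a)\bigr).
\]
Unvisited rows are unconstrained, because $f_\delta(0)\ge2$.
\item Choose $(P^t,\pi^t)$ to maximize $V^{\pi,P,\beta_t}$ over $P\in\mathcal C^t_\delta$ and $\pi\in\Pidet$.
\item Run $\pi^t$ in the true MDP, and record the states $S^t_h$ and actions $A^t_h$.
\end{enumerate}

In \cite{source}, the second step is carried out by a routine called EVI--BQ, which is exact because it is exhaustive. Indeed, a policy from $(h,s)$ consists of an action $a$ and one continuation policy for each successor. Its return law is the mixture of the continuation laws, shifted by $r_h(s,a)$. For each $P$, the routine forms all such mixtures backward from stage $H$ and keeps one policy for each law. By induction it lists exactly the achievable laws, and it then selects the best one over all $P\in\mathcal C^t_\delta$.

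\subsection{Theoretical Properties}

The quantile regret is
$\Reg_\tau(T):=\sum_{t=0}^{T-1}\bigl(V^{\pi^\star,P^\star}-V^{\pi^t,P^\star}\bigr)$.

\begin{theorem}[High-probability quantile regret]\label{thm:main}
Suppose $\tau\ge\beta_0\ge\beta_1\ge\dots>0$. With probability at least $1-2\delta$, UCB--BQRL satisfies
\begin{equation}\label{eq:new}
\Reg_\tau(T)\le\sum_{t=0}^{T-1}\Delta^\star_{\beta_t}
+\frac{H^2}{\beta_{T-1}}\Biggl(c\sqrt{SATL}+\sqrt{\frac T8\log\frac1\delta}\Biggr).
\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:old}
\Reg_\tau(T)\le2\sum_{t=0}^{T-1}\Delta_{\beta_t}
+\frac{c}{\beta_{T-1}}\sqrt{SATH^4L}
+\frac{c}{\beta_{T-1}}\sqrt{\frac{TH^4}{2}\,L\log\frac1\delta}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is the main theorem of \cite{source}. The middle terms of the two bounds agree. The first term of \eqref{eq:new} is at most half the first term of \eqref{eq:old}, and the last term is smaller by the factor $2c\sqrt L\ge4$.

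The first term stops growing once the buffer is at most the plateau width of the optimal policy,
\[
\rho^\star_\tau:=\tau-\Prob_{\pi^\star,P^\star}\bigl(G<V^{\pi^\star,P^\star}\bigr).
\]
This width is positive because $G$ takes finitely many values.

\begin{corollary}[Logarithmic buffer]\label{cor:log}
Let $\beta_t=\tau/\log(\mathrm e+t)$ and $K^\star_\tau:=\lceil\exp(\tau/\rho^\star_\tau)-\mathrm e\rceil$. With probability at least $1-2\delta$,
\[
\Reg_\tau(T)\le HK^\star_\tau+\frac{H^2\log(\mathrm e+T-1)}{\tau}
\Biggl(c\sqrt{SATL}+\sqrt{\frac T8\log\frac1\delta}\Biggr).
\]
\end{corollary}

We keep $c$ explicit because it is not an absolute constant. The least value allowed by \eqref{eq:c} is of order $\sqrt{1+S/L}$.

\section{Discussion}

\subsection{Toolkit Novelty}

The part of the proof in \cite{source} that concerns quantiles rests on four lemmas:
\begin{enumerate}
\item a decomposition of the regret through three buffered values;
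\item a Lipschitz bound for the buffered quantile in the Wasserstein distance $W_1$;
\item the quantile formula for $W_1$, which invokes the optimality of the monotone coupling;
\item a bound on $W_1$ between return laws, obtained by maximally coupling two trajectories and analyzing the first time they separate.
\end{enumerate}
Here Lemma~\ref{lem:clip} and the single line \eqref{eq:episode} replace all four. A bound on $W_1$ controls every Lipschitz function of the return, but the regret needs only one such function, and clipping identifies it. No distance between return laws and no coupling is then required. The buffered value of $\pi^t$ in the true model also drops out of the argument. The remaining steps are standard, and we claim no novelty for them.

\subsection{Comparison with Prior Work}

The proof also settles two small points in the original argument. First, the perturbation lemma of \cite{source} is stated for policies driven by a scalar quantile level, while the algorithm uses general history-dependent policies. Lemma~\ref{lem:clip} covers all of $\Pidet$. Second, the confidence lemma of \cite{source} treats the observed successors as independent given the visit count. This can fail, since the count depends on earlier successors. We use the usual remedy, a union bound over deterministic sample sizes, which needs no change to the radii.

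\subsection{Role of the Plateau Parameter}

The corresponding corollary in \cite{source} has the transient term $2H\lceil\exp(\tau/\rho_\tau)-\mathrm e\rceil$, where $\rho_\tau\le\rho^\star_\tau$ is the least plateau width over all policies. The difference can be large. Suppose one action gives return $1$ surely, while another gives $0$ with probability $\tau-\varepsilon$ and $1$ otherwise. Then $\rho_\tau=\varepsilon$, but taking the first action as $\pi^\star$ gives $K^\star_\tau=0$.

The lower bound and the hardness theorem of \cite{source} are separate results, which we neither use nor reprove. We caution that the lower bound, of order $H\sqrt{AT}/\rho_\tau$, cannot hold as stated for fixed $\rho_\tau=\rho$ and all large $T$. Take $S=A=H=2$, and try each first action $n=\lceil2\rho^{-2}\log T\rceil$ times. By \eqref{eq:azuma}, with probability at least $1-4/T$ both estimated rows have total variation error below $\rho/2$. The estimated $(\tau-\rho/2)$-quantile of every policy then equals its true $\tau$-quantile. Committing to the policy with the best such estimate gives expected regret at most $4n+8=O(\rho^{-2}\log T)$ on every instance with $\rho_\tau=\rho$.

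\begin{thebibliography}{99}

\bibitem{source} M.~Alipour-Vaezi, H.~Zhong, and S.~Khodadadian.
Risk-sensitive reinforcement learning with smoothed quantile objectives.
arXiv:2608.22227, 2026.

\bibitem{ucbqrl} M.~Alipour-Vaezi, H.~Zhong, K.-L.~Tsui, and S.~Khodadadian.
Optimistic reinforcement learning with quantile objectives.
In \emph{AISTATS}, PMLR 300:3601--3609, 2026.

\bibitem{deep} M.~Alipour-Vaezi and S.~Khodadadian.
Deep reinforcement learning with buffered quantile objectives.
arXiv:2609.21327, 2026.

\bibitem{bastani} O.~Bastani, Y.~J.~Ma, E.~Shen, and W.~Xu.
Regret bounds for risk-sensitive reinforcement learning.
In \emph{NeurIPS}, 2022. arXiv:2210.05650.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{chen} Y.~Chen, X.~Zhang, S.~Wang, and L.~Huang.
Provable risk-sensitive distributional reinforcement learning with general function approximation.
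arXiv:2402.18159, 2024.

\bibitem{fissler} T.~Fissler and J.~F.~Ziegel.
On the elicitability of range value at risk.
\emph{Statistics \& Risk Modeling}, 38:25--46, 2021. arXiv:1902.04489.

\bibitem{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem{kearns} M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{li} X.~Li, H.~Zhong, and M.~L.~Brandeau.
Quantile Markov decision processes.
\emph{Operations Research}, 70(3):1428--1447, 2022.

\bibitem{ru} R.~T.~Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{wang} K.~Wang, N.~Kallus, and W.~Sun.
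Near-minimax-optimal risk-sensitive reinforcement learning with CVaR.
In \emph{ICML}, 2023. arXiv:2302.03201.

\bibitem{weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J.~Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Laboratories, 2003.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: confidence.} Let $\mathcal E$ be the event that $P^\star\in\mathcal C^t_\delta$ for all $t<T$. For each $(h,s,a)$, draw in advance an independent list of $T$ i.i.d.\ states with law $P^\star_h(\cdot\mid s,a)$, and use the $n$th entry as the successor on the $n$th visit. This standard device \cite[Section~4.6]{ls} does not change the law of the interaction.

If $\mathcal E$ fails, then for some $(h,s,a)$, some $1\le n\le T$, and some nonempty $B\subsetneq\mathcal S$, the frequency of $B$ among the first $n$ entries is below $P^\star_h(B\mid s,a)-f_\delta(n)/2$. By \eqref{eq:azuma}, each such event has probability at most $\mathrm e^{-nf_\delta(n)^2/2}=\mathrm e^{-c^2L/2}$. There are $SATH(2^S-2)$ of them, so \eqref{eq:c} gives $\Prob(\mathcal E)\ge1-\delta$.

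\medskip\noindent
\emph{Step 2: one episode.} Let $\mathcal F_t$ be generated by the episodes before $t$ and the choices $(P^i,\pi^i)$ with $i\le t$. Set
\[
X_t:=\sum_{h=0}^{H-1}(H-1-h)\,d^{P^t}_h(S^t_h,A^t_h).
\]
The weights $H-1-h$ sum to at most $H^2/2$, so $0\le X_t\le H^2/2$. On $\mathcal E$, the pair $(P^\star,\pi^\star)$ is a candidate in the planning step. Using this, and then Lemma~\ref{lem:clip} together with $\beta_t\ge\beta_{T-1}$, we get
\begin{equation}\label{eq:episode}
V^{\pi^\star,P^\star}-\Delta^\star_{\beta_t}
=V^{\pi^\star,P^\star,\beta_t}
\le V^{\pi^t,P^t,\beta_t}
\le V^{\pi^t,P^\star}+\frac{\E[X_t\mid\mathcal F_t]}{\beta_{T-1}}.
\end{equation}

\medskip\noindent
\emph{Step 3: summation.} On $\mathcal E$, both $P^t$ and $P^\star$ lie in $\mathcal C^t_\delta$, so the triangle inequality gives $d^{P^t}_h(s,a)\le f_\delta(N^t_h(s,a))$. For $n\ge1$,
\[
\sum_{j=0}^{n-1}f_\delta(j)\le c\sqrt L\Bigl(2+\int_1^n\frac{dx}{\sqrt x}\Bigr)=2c\sqrt{Ln}.
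\]
Fix $h$ and group the episodes by the pair visited at stage $h$. Since $\sum_{s,a}N^T_h(s,a)=T$, the Cauchy--Schwarz inequality gives
\[
\sum_{t=0}^{T-1}d^{P^t}_h(S^t_h,A^t_h)
\le2c\sum_{s,a}\sqrt{L\,N^T_h(s,a)}\le2c\sqrt{SATL}.
\]
Hence $\sum_tX_t\le cH^2\sqrt{SATL}$ on $\mathcal E$. By \eqref{eq:azuma} with $b=H^2/2$, with probability at least $1-\delta$,
\[
\sum_{t=0}^{T-1}\E[X_t\mid\mathcal F_t]\le\sum_{t=0}^{T-1}X_t+H^2\sqrt{\frac T8\log\frac1\delta}.
\]
This event and $\mathcal E$ hold together with probability at least $1-2\delta$. Summing \eqref{eq:episode} over $t$ then gives \eqref{eq:new}. Finally, \eqref{eq:old} follows from $0\le\Delta^\star_\beta\le\Delta_\beta$ and $c\sqrt L\ge2$. \qed

\subsection*{Proof of Corollary~\ref{cor:log}}

Under $\Prob_{\pi^\star,P^\star}$ we have $Q_u(G)=Q_\tau(G)$ for $\tau-\rho^\star_\tau<u\le\tau$. Thus $\Delta^\star_{\beta_t}=0$ whenever $\beta_t\le\rho^\star_\tau$, that is, for $t\ge K^\star_\tau$. Each earlier gap is at most $H$. Substitute these bounds and the value of $\beta_{T-1}$ in \eqref{eq:new}. \qed

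\subsection*{Technical Lemma}

\begin{lemma}[Clipping inequality]\label{lem:clip}
For every $\pi\in\Pidet$, every kernel $P$, and every $\beta\in(0,\tau]$,
\[
\beta\bigl(V^{\pi,P,\beta}-V^{\pi,P^\star}\bigr)
\le\E_{\pi,P^\star}\sum_{h=0}^{H-1}(H-1-h)\,d^P_h(S_h,A_h).
\]
\end{lemma}

\begin{proof}
Put $v:=V^{\pi,P^\star}$ and $w:=V^{\pi,P}$. Since $V^{\pi,P,\beta}\le w$, there is nothing to prove unless $v<w$. In that case let
\[
\phi(x):=\min\{\max\{x,v\},w\}.
\]
Under $P^\star$, the event $G\le v$ has probability at least $\tau$, so
\[
\E_{\pi,P^\star}\phi(G)\le\tau v+(1-\tau)w.
\]
Under $P$, the number $\phi(Q_u(G))$ is always at least $v$, is at least $Q_u(G)$ for $u\le\tau$, and equals $w$ for $u\ge\tau$. Therefore
\[
\E_{\pi,P}\phi(G)=\int_0^1\phi(Q_u(G))\,du
\ge(\tau-\beta)v+\beta V^{\pi,P,\beta}+(1-\tau)w.
\]
Subtracting gives
\begin{equation}\label{eq:clip}
\beta\bigl(V^{\pi,P,\beta}-v\bigr)\le\E_{\pi,P}\phi(G)-\E_{\pi,P^\star}\phi(G).
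\end{equation}

It remains to telescope the right side. For any history $\eta=(s_0,a_0,\dots,s_h)$, let $U_h(\eta)$ be the mean of $\phi(G)$ when $\eta$ is continued to a full episode using $\pi$ and $P$. Here $G$ includes the rewards collected along $\eta$. Thus $U_0(\bar s)=\E_{\pi,P}\phi(G)$ and $U_H=\phi(G)$.

Let $h<H$ and $a=\pi_h(\eta)$. The pair $(\eta,a)$ determines the rewards at stages $0,\dots,h$, and the later rewards sum to a number in $[0,H-1-h]$. Since $\phi$ is $1$-Lipschitz, the values $U_{h+1}(\eta,a,s')$, $s'\in\mathcal S$, all lie in one interval $[m,m+H-1-h]$. Consequently,
\begin{align*}
U_h(\eta)-\E_{\pi,P^\star}[U_{h+1}\mid\eta]
&=\sum_{s'}\bigl(P_h-P^\star_h\bigr)(s'\mid s_h,a)\,\bigl(U_{h+1}(\eta,a,s')-m\bigr)\\
&\le(H-1-h)\,d^P_h(s_h,a).
\end{align*}
Take expectations under $\Prob_{\pi,P^\star}$ and sum over $h$. The left side telescopes to the right side of \eqref{eq:clip}, which proves the lemma.
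\end{proof}

\end{document}
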